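\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\hL}{\widehat{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\free}{\mathrm{free}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\spec}{sp}

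\title{A sharp sample-size threshold for sub-sampled Newton methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast a function of $p$ variables can be minimized from exact gradients and
$m$ Gaussian rank-one samples of its Hessian. The best known methods contract the error by
$\sqrt{p/m}$ per iteration. This rate is optimal among Krylov methods preconditioned by the
sample, and it tends to one as $m$ approaches $p$. We show that the slowdown can be removed.
A momentum method that weights the coordinates of the Cholesky basis differently contracts
by $0.971$ per iteration with only $p+o(p)$ samples, whatever the condition number. It can
also be tuned to beat $\sqrt{p/m}$ at every fixed ratio $p/m<1$, and at fixed ratios the
results extend to non-Gaussian designs and sparse sketches. Together with lower bounds for
all algorithms, this determines the number of gradients needed to minimize a quadratic: it is
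$(p-m)_+$, up to an additive polylogarithmic term. The optimal rate therefore jumps at $m=p$.
The gain requires giving up affine invariance. At $m=p$, affine invariant methods need
$\Omega(\sqrt p)$ gradients, while polylogarithmically many suffice.
\end{abstract}

\section{Introduction}

Suppose that we wish to solve
\begin{equation}\label{eq:problem}
\underset{\theta\in\R^p}{\text{minimize}}\quad f(\theta)=\frac1n\sum_{i=1}^n f_i(\theta)
\end{equation}
when $n$ is much larger than $p$. In regression problems a gradient costs $O(np)$ and a
Hessian costs $O(np^2)$. Sub-sampled Newton methods keep the exact gradient, but use only
$m\ll n$ rank-one terms $x_ix_i^T$ of the Hessian. They iterate
\begin{equation}\label{eq:basic}
\theta^{t+1}=\theta^t-Q\,\nabla f(\theta^t),\qquad Q=Q(S),\qquad S=\sum_{i=1}^m x_ix_i^T .
\end{equation}
Erdogdu and Montanari \cite{EM15} proved that the error of such iterations obeys a
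linear--quadratic recursion, whose linear coefficient is governed by the sampling error. They
identified the small eigenvalues of $S$ as the weak point, and their algorithm NewSamp
repairs these by thresholding. Their work leaves a basic question open:
\emph{given $m$ Hessian samples, how fast can any method converge?}

The linear coefficient is already present for a quadratic with Hessian $\Sigma$. The standard
model in which it can be computed exactly takes the $x_i$ to be independent $N(0,\Sigma)$
vectors. This describes sub-sampling from a Gaussian design, and it describes a Gaussian
sketch of an arbitrary data set. In this model, preconditioning by $S$ and adding momentum
gives
\begin{equation}\label{eq:mp}
\|\theta^t-\theta_*\|_\Sigma\approx(p/m)^{t/2}\,\|\theta^0-\theta_*\|_\Sigma,
\qquad \|v\|_\Sigma^2=v^T\Sigma v .
\end{equation}
Lacotte and Pilanci \cite{LP20} proved that this is asymptotically optimal among all methods
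whose iterates lie in $\theta^0+S^{-1}\mathrm{span}\{\nabla f(\theta^k):k<t\}$. With
$m=(1+\delta)p$ samples and small $\delta$, these methods need order
$\delta^{-1}\log(1/\eps)$ iterations to reach accuracy $\eps$. This suggests that a sample
loses its value gradually as its size falls to $p$.

We show that the transition is abrupt. Our algorithm, TriSamp, uses the same Cholesky
factorization of $S$ as a plain sub-sampled Newton method, but gives each coordinate of the
Cholesky basis its own momentum. The results are as follows.
\begin{enumerate}
\item If $m-p\ge m^{4/5}$, then with high probability, for every $t$,
\[
\|\theta^t-\theta_*\|_\Sigma\le \frac{Cm}{m-p}\,(0.971)^t\,\|\theta^0-\theta_*\|_\Sigma .
\]
The iteration count $\delta^{-1}\log(1/\eps)$ becomes $O(\log(1/\delta)+\log(1/\eps))$.
\item For every fixed ratio $\gamma=p/m<1$, a rate strictly below $\sqrt\gamma$ is attained.
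This also holds for designs with independent non-Gaussian entries and for sparse sketches.
\item For all $m$ and $p$, the minimax number of gradient evaluations for a quadratic lies
between $p-m-1$ and $(p-m)_++\mathrm{polylog}(p)\log(2/\eps)$.
\item The optimal rate over all algorithms is $1$ for $\gamma>1$. For $\gamma<1$ it lies between
$\sqrt{\gamma/(1+\gamma)}$ and $\min\{\sqrt\gamma,0.971\}$, so its logarithm is determined up
to an absolute constant factor.
\item No affine invariant method improves on the rate in \eqref{eq:mp}, and no fixed scaling
matrix $Q(S)$ keeps the condition number bounded as $m/p\to1$.
\end{enumerate}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:alg} defines and motivates
the algorithm. Section~\ref{sec:theory} states the upper and lower bounds and gives the
parameters explicitly. Section~\ref{sec:examples} treats two examples, and
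Section~\ref{sec:conclusion} lists what remains open. All proofs are in
Appendix~\ref{app:proofs}.

\subsection{Related Work}\label{sec:related}

After \cite{EM15}, rates for sub-sampled and sketched Newton methods were obtained under many
assumptions \cite{RM19,BBN19,PW17}. These analyses require the sampled Hessian to be a good
spectral approximation of the true one. For least squares the idea goes back to \cite{RT08}. The
rate \eqref{eq:mp} appears in \cite{MSM14,OPA19,LP20} and guides current solvers \cite{Epp24}.
Orthogonal sketches improve it by a factor that depends on $m/n$, but their rate also tends to one
as $m\to p$ \cite{LP20}. We know of no earlier rate that is free of the condition number and stays
bounded away from one in this limit.

Other improvements use more data, by averaging fresh samples over iterations \cite{NDM23} or
over machines \cite{RZP24}. Recent optimal bounds for inexact and lazy Hessian oracles
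\cite{CLLLZ26,ZCLZ26} concern dimension-free worst-case models, in which the ratio $p/m$ plays no
role.

Several of our ingredients are borrowed. James and Stein \cite{JS61} discovered that reweighting
the Cholesky factor improves on every affine equivariant covariance estimator. The design of
momentum methods by analytic interpolation comes from robust control \cite{UPS23,WCJG24}, as does
the small-gain argument \cite{HL17}. Our factorization into creation and annihilation parts follows
the method of Haagerup and Lehner \cite{Haa97,Leh99}. Limits of triangular Gaussian matrices were
studied in \cite{DH04}. We pass from the free model to finite matrices with the inequalities of
\cite{BBvH23,BvH24}. Wishart matrices were used for adaptive query lower bounds in \cite{BHSW20}.
The new element is a family of weights whose stability region does not shrink as $m\to p$.

\section{TriSamp: A Newton method via sub-sampling and triangular momentum}\label{sec:alg}

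Let $m\ge p$, and write $S=\hL\hL^T$ for the lower triangular Cholesky factorization. Its $j$-th
pivot is a residual sum of squares with
\[
m_j=m-j+1
\]
degrees of freedom. When $m$ is close to $p$, the first pivots have far more degrees of freedom than
the last ones. We exploit this through the following rational functions of a complex variable $b$:
\begin{equation}\label{eq:weights}
y_j(b)=\prod_{i<j}\frac{m_i}{m_i+b},\qquad
E_j(b)=(1-b)\Big(m_p\,y_p(b)+\sum_{i=j+1}^p y_i(b)\Big).
\end{equation}
Let $E(b)=\diag(E_1(b),\dots,E_p(b))$. Then $E_j(0)=m_j$ and $E_j(1)=0$. In between, $E_j(b)$ is
roughly proportional to $m_j^{1+b}$.

A \emph{design with rate} $\rho\in(0,1)$ is a function $\varphi$ that is holomorphic near the closed
disc $\mathbb D_\rho=\{|z|\le1/\rho\}$, is real on the real axis, and satisfies $\varphi(0)=1$ and
$\varphi(1)=0$. Explicit designs are given in Section~\ref{sec:param}.

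\begin{algorithm}[ht]
\caption{TriSamp}
\textbf{Input:} starting point $\theta^0$, samples $x_1,\dots,x_m$, design $\varphi$.
\begin{enumerate}
\item Compute the Cholesky factor $\hL$ of $S=\sum_i x_ix_i^T$.
\item Define real diagonal matrices $D_0,D_1,\dots$ by the Taylor expansion
\[
\sum_{k\ge0}D_kz^k=\frac{1-z}{z\,\varphi(z)}\,E(\varphi(z)).
\]
\item For $t=0,1,2,\dots$, set
\[
g^t=\hL^{-1}\nabla f(\theta^t),\qquad
\theta^{t+1}=\theta^t-\hL^{-T}\sum_{k=0}^tD_k\,g^{t-k}.
\]
\end{enumerate}
\end{algorithm}

The matrices $D_k$ depend only on $(m,p,\varphi)$. Given the Taylor coefficients of $\varphi$, the
first $t$ of them cost $O(pt^2)$ operations. Step 1 costs $O(mp^2)$ and is done once. Iteration $t$
costs one gradient and $O(p^2+tp)$ further operations. The preconditioned heavy-ball method is the
same recursion with every $D_k$ a multiple of the identity.

To see why the weights help, write $\Sigma=LL^T$ for the Cholesky factorization and put
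$T=L^{-1}\hL$. The recursion converges at rate $\rho$ when $bT^TT+E(b)$ is invertible for all
$b\in\varphi(\mathbb D_\rho)$. So we need a region of invertibility that contains both $0$ and $1$
well inside it. With scalar weights this region is dictated by the spectrum of $T^TT$, whose
condition number diverges as $m/p\to1$. With the weights \eqref{eq:weights}, we will show that it
includes any fixed compact subset of the ellipse
\begin{equation}\label{eq:ellipse}
(\re b-\tfrac12)^2+2(\im b)^2<\tfrac12 .
\end{equation}
This ellipse has foci $0$ and $1$, and it does not depend on $p/m$.

\section{Theoretical results}\label{sec:theory}

The letters $C$ and $c$ denote positive constants, which are absolute unless we say otherwise. The
matrix $\Sigma\succ0$ is arbitrary and is not known to the algorithm.

\begin{assumption}[Gaussian samples]\label{as:gauss}
The vectors $x_1,\dots,x_m$ are independent with law $N(0,\Sigma)$.
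\end{assumption}

\begin{assumption}[Nearly quadratic objective, with constant $A$]\label{as:quad}
Whenever $\|\theta-\theta_*\|_\Sigma\le A\|\theta^0-\theta_*\|_\Sigma$,
\[
\|\nabla f(\theta)-\Sigma(\theta-\theta_*)\|_{\Sigma^{-1}}\le A^{-1}\|\theta-\theta_*\|_\Sigma .
\]
\end{assumption}

A quadratic with Hessian $\Sigma$ satisfies Assumption~\ref{as:quad} for every $A$ and $\theta^0$.
For a given sample, we say that TriSamp \emph{converges with parameters $(A,\rho)$} if
\[
\|\theta^t-\theta_*\|_\Sigma\le A\rho^t\,\|\theta^0-\theta_*\|_\Sigma\qquad\text{for all }t\ge0,
\]
simultaneously for all $f$ and $\theta^0$ that satisfy Assumption~\ref{as:quad} with constant $A$.
In particular, $f$ may depend on the sample.

\subsection{Convergence near the threshold}

We first reduce convergence to a statement about matrices. Define
\[
F(b)=T^{-T}E(b)T^{-1},\qquad J(b)=b\,(bI+F(b))^{-1}.
\]

\begin{lemma}\label{lem:loop}
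Let $\varphi$ be a design with rate $\rho$, and let $S$ be invertible. Suppose that for every
$b\in\varphi(\mathbb D_\rho)$ we have $|b|<m_p$, the matrix $bI+F(b)$ is invertible, and
$\|J(b)\|\le A_0$. Then TriSamp converges with parameters $(A,\rho)$ for every
$A\ge2(A_0+1)/(1-\rho)$.
\end{lemma}

The next theorem is our main result.

\begin{theorem}[Universal rate]\label{thm:main}
There is a single design for which the following holds. Under Assumption~\ref{as:gauss}, if $m\ge C$
and $m-p\ge m^{4/5}$, then with probability at least $1-1/m$ TriSamp converges with parameters
\[
A=\frac{Cm}{m-p},\qquad\rho=0.971 .
\]
\end{theorem}

For instance, let $m=1.001\,p$ with $p$ large. The rate \eqref{eq:mp} needs about $2000$ iterations for
each further factor $e$ of accuracy, and the rate $0.971$ needs $34$. The excess $m-p$ can be reduced
much further.

\begin{theorem}[Small excess]\label{thm:small}
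For each $a\in(0,1/2]$ there is a design for which the following holds. Under
Assumption~\ref{as:gauss}, if $m\ge2$ and $m-p\ge Ca^{-14}m^{6a}\log^4m$, then with probability at
least $1-1/m$ TriSamp converges with parameters
\[
A=Ca^{-6}m^{2a},\qquad\rho=1-ca^2 .
\]
\end{theorem}

Thus an excess equal to any fixed positive power of $p$ gives a rate that does not depend on the
dimension. Taking $a=1/\log m$, an excess of $C\log^{18}m$ gives the rate $1-c/\log^2m$.

\subsection{Fixed sampling ratios and non-Gaussian samples}

\begin{assumption}[Independent entries]\label{as:indep}
We have $x_i=B\xi_i$, where $B$ is a fixed matrix with $p$ rows and $BB^T=\Sigma$. The entries of
$\xi_1,\dots,\xi_m$ are independent, with mean $0$, variance $1$, and absolute value at most
$\sqrt m/\log^3m$.
\end{assumption}

\begin{theorem}\label{thm:ratio}
For each $\gamma\in(0,1)$ there are a design, a constant $A_\gamma$ and a rate
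\[
\rho_\gamma<\min\{\sqrt\gamma,\ 0.971\}
\]
with the following property. Under either Assumption~\ref{as:gauss} or Assumption~\ref{as:indep},
TriSamp converges with parameters $(A_\gamma,\rho_\gamma)$ with probability tending to one as
$m\to\infty$, uniformly over $p\le\gamma m$ and $\Sigma$.
\end{theorem}

\subsection{Lower bounds and the threshold}

Consider quadratics $f(\theta)=\frac12\theta^T\Sigma\theta+g^T\theta$ with $g\ne0$, and let
$\theta^0=0$. A \emph{method} is any randomized procedure that receives samples as in
Assumption~\ref{as:gauss}, evaluates $\nabla f$ at $N$ adaptively chosen points, and outputs
$\hat\theta$. Its \emph{success probability} is the infimum over $(\Sigma,g)$ of
\[
\Prob\big(\|\hat\theta-\theta_*\|_\Sigma\le\eps\|\theta_*\|_\Sigma\big).
\]
A method is \emph{affine invariant} if, for every invertible $B$, running it on
$\theta\mapsto f(B\theta)$ with samples $B^Tx_i$ and the same random seed multiplies its queries and
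its output by $B^{-1}$. Plain sub-sampled Newton is affine invariant. So are its heavy-ball and
conjugate gradient versions, and BFGS initialized at $S/m$.

\begin{theorem}\label{thm:lower}
Let $\eps\in(0,1)$ and $t=N+1$.
\begin{enumerate}
\item[(a)] If $N\le p-m-2$, every method has success probability $0$.
\item[(b)] If $t\le p-3$, every method has success probability at most
$2\eps\big(\frac{m+p+t}{p-t-2}\big)^{t/2}$.
\item[(c)] If $t\le p-3$ and $m\ge p$, every affine invariant method has success probability at most
$2\eps\big(\frac{m+t}{p-t-2}\big)^{t/2}$.
\end{enumerate}
\end{theorem}

Let $N_*(p,m,\eps)$ be the least $N$ for which some method has success probability at least $1/2$.
Define the optimal rate at ratio $\gamma$ by
\[
\rho_*(\gamma)=\limsup_{N\to\infty}\ \limsup_{p\to\infty}\
\big(\inf\{\eps: N_*(p,\lceil p/\gamma\rceil,\eps)\le N\}\big)^{1/N}.
\]

\begin{corollary}[Sharp threshold]\label{cor:threshold}
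For all $p\ge2$, $m\ge0$ and $\eps\in(0,1)$,
\begin{equation}\label{eq:threshold}
p-m-1\ \le\ N_*(p,m,\eps)\ \le\ (p-m)_++C\log^{18}p+C\log^2p\,\log(1/\eps).
\end{equation}
Moreover $\rho_*(\gamma)=1$ for $\gamma>1$, while for $\gamma<1$,
\[
\sqrt{\gamma/(1+\gamma)}\ \le\ \rho_*(\gamma)\ <\ \min\{\sqrt\gamma,\ 0.971\}.
\]
\end{corollary}

So each Hessian sample saves one gradient evaluation, until only polylogarithmically many are left.
By contrast, Theorem~\ref{thm:lower}(c) with $m=p$ and $\eps=1/8$ shows that affine invariant methods
need $\Omega(\sqrt p)$ gradients.

Eigenvalue thresholding also breaks affine invariance, so one may ask whether a better fixed $Q$
would be enough. The classical Hunt--Stein argument \cite{Kie57} shows that it cannot make the problem
well conditioned.

\begin{proposition}\label{prop:static}
Let $m\ge p\ge2$. Under Assumption~\ref{as:gauss}, for every measurable rule $Q(S)\succ0$ and every
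$\kappa\ge1$,
\[
\inf_\Sigma\ \Prob\big(\cond(\Sigma^{1/2}Q(S)\Sigma^{1/2})\le\kappa\big)\le\kappa\,\frac{m-p+2}{m+1}.
\]
\end{proposition}

\subsection{Choosing the algorithm parameters}\label{sec:param}

The only parameter is the design. Let $\psi$ be odd, real on the real axis, and holomorphic near the
closed unit disc. Suppose that $\psi(u_0)=1/2$ for some $u_0\in(0,1)$, and put
\begin{equation}\label{eq:design}
\rho=\frac{2u_0}{1+u_0^2},\qquad
\varphi(z)=\frac12+\psi\Big(\frac{u_0-\rho z}{1-u_0\rho z}\Big).
\end{equation}
The M\"obius map here sends $\mathbb D_\rho$ onto the closed unit disc, $0$ to $u_0$, and $1$ to $-u_0$.
Hence $\varphi$ is a design with rate $\rho$.

Let $\psi_0$ be the conformal map from the unit disc onto
$\{\omega:(\re\omega)^2+2(\im\omega)^2<1/2\}$ with $\psi_0(0)=0$ and $\psi_0'(0)>0$. It extends
holomorphically across the unit circle. By Schwarz's formula \cite[Ch.~VI]{Neh52},
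\[
\psi_0^{-1}(\omega)=\sqrt k\,\operatorname{sn}\Big(\frac{2K(k)}{\pi}\arcsin2\omega;\,k\Big),
\]
where the modulus $k$ has nome $\mathsf q=(\sqrt2-1)^4$. In particular,
\begin{equation}\label{eq:constant}
\psi_0^{-1}(\tfrac12)=\sqrt k=
\frac{2\mathsf q^{1/4}(1+\mathsf q^2+\mathsf q^6+\cdots)}{1+2\mathsf q+2\mathsf q^4+\cdots}
=0.78304\ldots,\qquad\frac{2\sqrt k}{1+k}=0.97082\ldots
\end{equation}
We use three choices of $\psi$.
\begin{itemize}
\item \emph{Universal design.} Take $\psi=\lambda\psi_0$, where $\lambda<1$ is fixed so close to $1$ that
$\rho<0.971$. This is possible by \eqref{eq:constant}.
\item \emph{Small excess.} Take $\psi=\lambda\psi_0$ with $\lambda^2=(1+a)/2$.
\item \emph{Disc design.} Take $\psi(u)=ru$, which has rate $r/(r^2+1/4)$. For the ratio $\gamma$ one may
use any $r>1/2$ such that
\begin{equation}\label{eq:disc}
\int_0^1\frac{dv}{r^2-1/4+v^2/2}>\log\frac1{1-\gamma}.
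\end{equation}
\end{itemize}

\section{Examples}\label{sec:examples}

\subsection{Least squares with uniform sub-sampling}

Let $f$ be the least squares objective with $n$ independent rows $x_i\sim N(0,\Sigma)$ and arbitrary
responses, so that its Hessian is $H=n^{-1}\sum_{i\le n}x_ix_i^T$. A uniform sub-sample of $m$ distinct
rows satisfies Assumption~\ref{as:gauss}. With probability at least $1-2e^{-p}$ we have
$\|\Sigma^{-1/2}H\Sigma^{-1/2}-I\|\le C\sqrt{p/n}$. So Assumption~\ref{as:quad} holds for every starting
point once $n\ge CA^2p$.

Fix $\delta\in(0,1)$, let $p$ be large, and suppose that $n\ge Cp/\delta^2$. By Theorem~\ref{thm:main}, one
sub-sample of $(1+\delta)p$ rows gives accuracy $\eps$ in $O(\log(1/(\delta\eps)))$ passes over the data.
If $n\ge Cp\log^{12}p$, then by Theorem~\ref{thm:small} a sub-sample of $p+C\log^{18}p$ rows gives accuracy
$\eps$ in $O(\log^2p\,\log(\eps^{-1}\log p))$ passes.

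\subsection{Generalized linear models with arbitrary data}

Let $f_i(\theta)=\Phi(\langle a_i,\theta\rangle)-z_i\langle a_i,\theta\rangle$, with $\Phi$ convex and
arbitrary data $(a_i,z_i)$. Put $\Sigma=\nabla^2f(\theta^0)=BB^T$, where the $i$-th column of $B$ is
$(\Phi''(\langle a_i,\theta^0\rangle)/n)^{1/2}a_i$. A Gaussian sketch $x_i=B\xi_i$ satisfies
Assumption~\ref{as:gauss}. A sparse sign sketch with independent entries, and on average $\log^6m$ nonzeros
per data point, satisfies Assumption~\ref{as:indep}.

Suppose that $\Sigma\succeq\mu I$ and that $\nabla^2f$ is $M$-Lipschitz. Then
\[
\|\nabla f(\theta)-\Sigma(\theta-\theta_*)\|_{\Sigma^{-1}}\le
M\mu^{-3/2}\big(\|\theta^0-\theta_*\|_\Sigma+\tfrac12\|\theta-\theta_*\|_\Sigma\big)\|\theta-\theta_*\|_\Sigma .
\]
For $A\ge2$, Assumption~\ref{as:quad} therefore holds when
$\|\theta^0-\theta_*\|_\Sigma\le\mu^{3/2}/(MA^2)$. In this neighborhood our rates hold with a single sketch
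that is never refreshed. For least squares $M=0$, and they hold globally.

\section{Conclusion}\label{sec:conclusion}

A Hessian sample of size $p+o(p)$ gives a badly conditioned preconditioner, yet it contains enough
information for linear convergence at a universal rate. Below $p$ samples, every missing sample costs one
gradient evaluation.

Several questions remain. We have not found $\rho_*(\gamma)$ exactly. As $\gamma$ increases to $1$, our bounds
leave the interval from $1/\sqrt2$ to $0.971$. The logarithmic exponents in \eqref{eq:threshold} are not
optimized, and we do not know whether a constant rate is possible with a polylogarithmic excess. Our analysis
is in exact arithmetic with unspecified absolute constants, and we have not tested the method numerically.

\appendix
\section{Proofs of Theorems and Lemmas}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:loop}}

Put $\Delta^t=L^T(\theta^t-\theta_*)$ and $r^t=L^{-1}\nabla f(\theta^t)-\Delta^t$. Then
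$\|\Delta^t\|=\|\theta^t-\theta_*\|_\Sigma$. Assumption~\ref{as:quad} says that $\|r^t\|\le\|\Delta^t\|/A$
whenever $\|\Delta^t\|\le A\|\Delta^0\|$. The algorithm reads
\[
\Delta^{t+1}=\Delta^t-\sum_{k\le t}T^{-T}D_kT^{-1}(\Delta^{t-k}+r^{t-k}).
\]
Let $\Delta(z)=\sum_t\Delta^tz^t$ and $r(z)=\sum_tr^tz^t$ as formal power series, and write $b=\varphi(z)$.
The recursion becomes $\Delta=\Delta^0/(1-z)-b^{-1}F(b)(\Delta+r)$, that is,
\begin{equation}\label{eq:loop}
\Delta(z)=\frac{J(\varphi(z))}{1-z}\,\Delta^0-\big(I-J(\varphi(z))\big)\,r(z).
\end{equation}
Since $J(\varphi(1))=J(0)=0$, both matrix functions in \eqref{eq:loop} are holomorphic near $\mathbb D_\rho$. On
the boundary circle $|1-z|\ge1-\rho$, so both have norm at most $A/2$ there. The second vanishes at $z=0$
because $J(1)=I$. Hence $\Delta^t$ involves only $r^0,\dots,r^{t-1}$.

Let $\mathcal N_t^2=\sum_{k\le t}\rho^{-2k}\|\Delta^k\|^2$. Parseval's identity on $|z|=1/\rho$, applied with $r$
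truncated at degree $t-1$, gives
\[
\mathcal N_t\le\frac A2\|\Delta^0\|+\frac A2\Big(\sum_{k<t}\rho^{-2k}\|r^k\|^2\Big)^{1/2}.
\]
If $\mathcal N_{t-1}\le A\|\Delta^0\|$, the last term is at most $\mathcal N_{t-1}/2$, and so
$\mathcal N_t\le A\|\Delta^0\|$. Induction on $t$ finishes the proof. \qed

\subsection{The stability region}

Write $\beta=\re b$ and $\ell_j=\log(m/m_j)$. Let $R\ge2$, $s\in(0,1]$ and $\Lambda\ge1$. An
\emph{$(R,s,\Lambda)$-certificate} on $[0,\bar\ell\,]$ for a number $b$ with $|b|\le R$ is a pair of positive $C^1$
functions $w,q$ on that interval with three properties. First, $|w'/w|\le R$ and $|q'/q|\le R$. Second, any two
values taken by $w$ or $wq$ have ratio at most $\Lambda$. Third,
\begin{align}
\beta+w'/w&\ \ge\ |b|^2+|b|\,q+s,\label{eq:c1}\\
1+\beta-w'/w-q'/q&\ \ge\ |b|^2+|b|\,|1-b|^2/q+s.\label{eq:c2}
\end{align}

\begin{proposition}\label{prop:resolvent}
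Let Assumption~\ref{as:gauss} hold with $m\ge2$. Suppose that every point of a compact set
$\mathcal B\subset\mathbb C$ has an $(R,s,\Lambda)$-certificate on $[0,\ell_p]$, and that
\begin{equation}\label{eq:size}
m_p\ge C_R\,\Lambda^6s^{-8}\log^4m ,
\end{equation}
where $C_R$ depends only on $R$. Then with probability at least $1-1/m$, for all $b\in\mathcal B$, the matrix
$bI+F(b)$ is invertible and
\[
\|J(b)\|\le C_R\Lambda^2s^{-2},\qquad\|(bI+F(b))^{-1}\|\le C_R\Lambda s^{-2}(m/m_p)^{R+1}.
\]
\end{proposition}

\begin{proof}
In this proof constants may depend on $R$. Fix $b\in\mathcal B$, and write $w_j=w(\ell_j)$ and $q_j=q(\ell_j)$.
Taking logarithms in \eqref{eq:weights} gives
\begin{equation}\label{eq:ysize}
|y_j|=e^{-\beta\ell_j}\big(1+O(1/m_p)\big).
\end{equation}
By \eqref{eq:c1} the function $w(\ell)e^{\beta\ell}$ is increasing, so
\begin{equation}\label{eq:growth}
e^{-\beta(\ell_i-\ell_j)}\le w_i/w_j\le\Lambda\qquad(i\ge j).
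\end{equation}

\emph{Step 1: linearization.} Choose $\zeta$ with $\zeta^2=-b$. On $\mathbb C^{2p}$, with basis
$\be_1,\dots,\be_p,\be'_1,\dots,\be'_p$, define
\[
\cA=\begin{pmatrix}I&\zeta T\\ \zeta T^T&E(b)\end{pmatrix},\qquad
W=\begin{pmatrix}\diag(e^{-\beta\ell_j/2})&0\\0&\diag(m_j^{-1/2}e^{\beta\ell_j/2})\end{pmatrix},\qquad
Y=W\cA W .
\]
The Schur complement of $I$ in $\cA$ is $E+bT^TT=T^T(bI+F)T$. So if $Y$ is invertible, then so is $bI+F$, and the
diagonal blocks of $\cA^{-1}=WY^{-1}W$ are
\[
I-J(b)\qquad\text{and}\qquad T^{-1}(bI+F)^{-1}T^{-T}.
\]
The two blocks of $W^2$ have norms at most $\Lambda$ and $m^{-1}(m/m_p)^{R+1}$, the first by \eqref{eq:growth}. Also
$\|T\|^2\le Cm$ with probability at least $1-1/(3m)$. It therefore suffices to prove that
$\|Y^{-1}\|\le C\Lambda/s^2$.

\emph{Step 2: exact factorization of the free model.} By Lemma~\ref{lem:wishart}(i), the entries $T_{ij}$ with $i>j$
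are independent standard Gaussians, and $T_{jj}^2\sim\chi^2_{m_j}$. Let $\cA_0$ be $\cA$ with $T$ replaced by
$\diag(\sqrt{m_j})$. For $i>j$, put $B_{ij}=\be_i(\be'_j)^T+\be'_j\be_i^T$. Let $l_{ij}$ be the creation operators on
a full Fock space. They are isometries with orthogonal ranges, and the operators $l_{ij}+l_{ij}^*$ form a free
semicircular family. Identifying a matrix $X$ with $X\otimes1$, define
\[
\cL=\sum_{i>j}B_{ij}\otimes l_{ij},\qquad \cA_\free=\cA_0+\zeta(\cL+\cL^*),\qquad Y_\free=W\cA_\free W .
\]

Call $X$ \emph{local} if it is a direct sum of $2\times2$ blocks $X_j$ acting on $\mathrm{span}(\be_j,\be_j')$. For
local $X$, the matrix $\cS(X):=\cL^*X\cL=\sum_{i>j}B_{ij}XB_{ij}$ is diagonal, with blocks
\begin{equation}\label{eq:S}
\cS(X)_j=\diag\Big(\sum_{i<j}(X_i)_{22},\ \sum_{i>j}(X_i)_{11}\Big).
\end{equation}
Define a local matrix $M$ by
\[
M_j=\begin{pmatrix}(1-b)y_j&-\zeta/\sqrt{m_j}\\-\zeta/\sqrt{m_j}&1/(m_jy_j)\end{pmatrix},
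\qquad\text{so that}\qquad
M_j^{-1}=\begin{pmatrix}1/y_j&\zeta\sqrt{m_j}\\ \zeta\sqrt{m_j}&(1-b)m_jy_j\end{pmatrix}.
\]
From \eqref{eq:weights} we have $1/y_{j+1}-1/y_j=b/(m_jy_j)$ and $m_jy_j-m_{j+1}y_{j+1}=(1+b)y_{j+1}$. Summing these
identities gives
\[
\frac1{y_j}-b\sum_{i<j}\frac1{m_iy_i}=1,\qquad (1-b)\Big(m_jy_j-b\sum_{i>j}y_i\Big)=E_j .
\]
By \eqref{eq:S}, this says exactly that $\cA_0=M^{-1}+\zeta^2\cS(M)$. Therefore
\begin{equation}\label{eq:factor}
\cA_\free=(I+\zeta\cL^*M)\,M^{-1}\,(I+\zeta M\cL).
\end{equation}

\emph{Step 3: inverting the outer factors.} Let $\Pi$ be the local matrix with blocks $\diag(P_j,Q_j)$, where
\[
P_j=w_je^{\beta\ell_j},\qquad Q_j=w_jq_jm_je^{-\beta\ell_j}=m\,w_jq_je^{-(1+\beta)\ell_j}.
\]
Put $X=|b|\,M^*\Pi M$. Direct multiplication and \eqref{eq:ysize} give
\begin{align*}
(X_j)_{22}&=\frac{P_j}{m_j}\big(|b|^2+|b|q_j\big)\big(1+O(1/m_p)\big),\\
(X_j)_{11}&=\frac{Q_j}{m_j}\big(|b|^2+|b||1-b|^2/q_j\big)\big(1+O(1/m_p)\big).
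\end{align*}
The left sides of \eqref{eq:c1} and \eqref{eq:c2} are bounded by $1+3R$. They are the logarithmic derivatives, with
respect to $\ell$, of $P$ and of $1/Q$. The grid intervals next to $\ell_j$ have length $m_j^{-1}(1+O(1/m_p))$, and on
them $q=q_j(1+O(1/m_p))$. Integrate \eqref{eq:c1} over $[\ell_j,\ell_{j+1}]$ and \eqref{eq:c2} over
$[\ell_{j-1},\ell_j]$, and use $e^x-1\ge x$. Since $m_p\ge C/s$, the slack $s$ absorbs the error terms, and we obtain
\[
P_{j+1}-P_j\ge(1+cs)(X_j)_{22}\quad(j<p),\qquad Q_{j-1}-Q_j\ge(1+cs)(X_j)_{11}\quad(j>1).
\]
Summing and using \eqref{eq:S},
\[
(\zeta M\cL)^*\,\Pi\,(\zeta M\cL)=\cS(X)\preceq(1+cs)^{-1}\Pi .
\]
The Neumann series now shows that $I+\zeta M\cL$ is invertible, with
$\|\Pi^{1/2}(I+\zeta M\cL)^{-1}\Pi^{-1/2}\|\le C/s$. The diagonal matrix $\Pi W^2$ has entries $w_j$ and $w_jq_j$, so
its condition number is at most $\Lambda$. Hence
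\[
\|W^{-1}(I+\zeta M\cL)^{-1}W\|\le C\Lambda^{1/2}/s .
\]
This argument used only the moduli of $\zeta$ and of the entries of $M$. It therefore applies to
$I+\bar\zeta M^*\cL$, which is the adjoint of the first factor in \eqref{eq:factor}. Finally,
$\|W^{-1}MW^{-1}\|\le C$ by \eqref{eq:ysize}. Multiplying the three bounds gives
\begin{equation}\label{eq:freebound}
\|Y_\free^{-1}\|\le C\Lambda/s^2 .
\end{equation}

\emph{Step 4: back to the random matrix.} Let $\widetilde Y$ be $Y$ with each $T_{jj}$ replaced by $\sqrt{m_j}$. By
Gaussian concentration, with probability at least $1-1/(3m)$ and for all $b\in\mathcal B$,
\[
\|Y-\widetilde Y\|=|\zeta|\max_j|T_{jj}/\sqrt{m_j}-1|\le C\sqrt{\log m/m_p}.
\]
The matrix $\widetilde Y$ is Gaussian, and its free model is $Y_\free$. The coefficient of $T_{ij}$ in it is
$\tau_{ij}B_{ij}$, where
\[
|\tau_{ij}|^2=|b|\,e^{-\beta(\ell_i-\ell_j)}/m_j\le R\Lambda/m_j
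\]
by \eqref{eq:growth}. The $B_{ij}$ have disjoint supports, and $B_{ij}^2=\be_i\be_i^T+\be'_j(\be'_j)^T$. Also
$\sum_j1/m_j\le C\log m$ and $p-j\le m_j$. So the parameters of Lemma~\ref{lem:bbvh}, for the dilation of
$\widetilde Y$, satisfy
\[
\sigma_*^2\le v^2\le C\Lambda/m_p,\qquad\sigma^2\le C\Lambda\log m .
\]
Given any constant $C_1$, that lemma and \eqref{eq:freebound} show that with probability at least $1-m^{-C_1}$,
\[
\sigma_{\min}(\widetilde Y)\ge cs^2/\Lambda-C\Lambda^{1/2}m_p^{-1/4}\log m\ge c's^2/\Lambda .
\]
The last step uses \eqref{eq:size}, which also makes $\|Y-\widetilde Y\|$ negligible.

It remains to make the bound uniform in $b$. When $\|T\|^2\le Cm$, the map $\zeta\mapsto Y$ is $m^C$-Lipschitz on
$|\zeta|^2\le R$. By \eqref{eq:size}, $\Lambda/s^2\le m$. So it suffices to apply the bound at $m^{C}$ points of
$\{\zeta:-\zeta^2\in\mathcal B\}$. Choosing $C_1$ large and taking a union bound completes the proof.
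\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and \ref{thm:small}}

\begin{lemma}\label{lem:ellipse}
Let $a\in(0,1/2]$ and $s_0>0$, and suppose that
\begin{equation}\label{eq:Ea}
\beta(1-\beta)+a(1-a)-2(\im b)^2\ge s_0 .
\end{equation}
Then for every $\bar\ell$, the number $b$ has a $(2,\ s_0/56,\ Ce^{a\bar\ell}/s_0)$-certificate on $[0,\bar\ell\,]$.
\end{lemma}

\begin{proof}
Condition \eqref{eq:Ea} places $b$ in the ellipse \eqref{eq:ellipse} and forces $s_0\le1/2$. Thus $|b|\le3/2$,
$|1-b|\le3/2$, and $d:=\beta-|b|^2=\frac14-|b-\frac12|^2$ lies in $[-\frac14,\frac14]$. Since
$|b|^2|1-b|^2=d^2+(\im b)^2$, condition \eqref{eq:Ea} is the same as
\[
(d+a)(1+d-a)\ge|b|^2|1-b|^2+s_0 .
\]
Note that $1+d-a\in[\frac14,\frac54]$. Take $w(\ell)=e^{a\ell}$ and the constant function
\[
q=\frac{|b||1-b|^2+s_0/4}{1+d-a}\in[s_0/5,\,14].
\]
Then
\[
d+a-|b|q\ge\frac{s_0-|b|s_0/4}{1+d-a}\ge\frac{s_0}2,\qquad
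1+d-a-\frac{|b||1-b|^2}q=\frac{s_0}{4q}\ge\frac{s_0}{56}.
\]
These are \eqref{eq:c1} and \eqref{eq:c2}. The ratio of any two values of $w$ or $wq$ is at most
$e^{a\bar\ell}\max(q,1/q)$.
\end{proof}

Take $\psi=\lambda\psi_0$ in \eqref{eq:design}. Every $b\in\varphi(\mathbb D_\rho)$ satisfies
$(\beta-\frac12)^2+2(\im b)^2\le\lambda^2/2$. Hence it satisfies \eqref{eq:Ea} with
\[
s_0=a(1-a)+\tfrac14-\tfrac12\lambda^2 .
\]

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use the universal design and $a=1/2$. Then $s_0=(1-\lambda^2)/2$ is an absolute constant, and
$\Lambda=C(m/m_p)^{1/2}$. Condition \eqref{eq:size} becomes $m_p^4\ge Cm^3\log^4m$, which holds for $m_p\ge m^{4/5}$ and
large $m$. Proposition~\ref{prop:resolvent} gives $\|J\|\le Cm/m_p$ on $\varphi(\mathbb D_\rho)$. Now apply
Lemma~\ref{lem:loop}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
With $\lambda^2=(1+a)/2$ we have $s_0\ge a/4$, and we may take $\Lambda=Cm^a/a$. Condition \eqref{eq:size} is then the
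hypothesis of the theorem, and Proposition~\ref{prop:resolvent} gives $\|J\|\le Cm^{2a}a^{-4}$.

The point $u_0$ solves $\psi_0(u_0)=(2(1+a))^{-1/2}$, whereas $\psi_0(1)=2^{-1/2}$. Since $\psi_0$ is Lipschitz on $[0,1]$,
we get $1-u_0\ge ca$. Hence $1-\rho=(1-u_0)^2/(1+u_0^2)\ge ca^2$. Now apply Lemma~\ref{lem:loop}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ratio}}

Here constants may depend on $\gamma$. Put $\bar\ell=-\log(1-\gamma)$, so that $\ell_p\le\bar\ell$.

\emph{A disc design beats $\sqrt\gamma$.} For $r>1/2$ and $\rho=r/(r^2+1/4)$,
\[
\int_0^1\frac{dv}{r^2-1/4+v^2/2}>\int_0^1\frac{dv}{r^2-1/4+v/2}=2\log\frac{r^2+1/4}{r^2-1/4}=\log\frac1{1-\rho^2}.
\]
So \eqref{eq:disc} holds at the radius whose rate is $\sqrt\gamma$. By continuity it holds at a slightly larger radius $r$,
whose rate is strictly smaller. Fix this $r$.

\emph{Certificates on the disc.} Let $|b-\frac12|\le r$ and $h(x)=|b-x|^2-x(1-x)$. We have
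\[
\tfrac12\big[h(\tfrac{1+v}2)+h(\tfrac{1-v}2)\big]=|b-\tfrac12|^2-\tfrac14+\tfrac12v^2 .
\]
The function $x\mapsto1/x_+$, with values in $(0,\infty]$, is convex and nonincreasing. Hence \eqref{eq:disc} gives
$\int_0^1dx/h(x)_+>\bar\ell$. By monotone convergence, for small $\eta>0$ the solution of $x'=h(x)_++\eta$ with
$x(0)=\eta$ stays in $(0,1)$ on $[0,\bar\ell\,]$.

If $b\ne0$, put $q=|b|(1-x)/x$. After division by $x(1-x)$, the inequality $x'>h(x)$ becomes
\[
1+2\beta-q'/q>2|b|^2+|b|q+|b||1-b|^2/q .
\]
Choose $s\in(0,1]$ so that the gap is at least $2s$ on $[0,\bar\ell\,]$, and define $w$ by equality in \eqref{eq:c1}. Then
\eqref{eq:c2} holds as well. If $b=0$, take $w=e^{\ell/2}$ and $q=1$. A certificate for $b$ also serves a neighborhood of
$b$, with half the slack. By compactness, one triple $(R,s,\Lambda)$ serves the whole disc.

The universal design also has such a triple, by Lemma~\ref{lem:ellipse}. Choose whichever of the two designs has the
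smaller rate, and let $\mathcal B=\varphi(\mathbb D_\rho)$. For Gaussian samples, Proposition~\ref{prop:resolvent} gives
\begin{equation}\label{eq:goal}
\sup_{b\in\mathcal B}\|(bI+F(b))^{-1}\|\le C\qquad\text{with probability tending to one.}
\end{equation}
By Lemma~\ref{lem:loop}, it remains to prove \eqref{eq:goal} under Assumption~\ref{as:indep}.

\emph{Non-Gaussian samples.} Let $V$ be the $m\times p$ matrix with rows $(L^{-1}B\xi_i)^T/\sqrt m$, so that $TT^T=mV^TV$.
The matrix $L^{-1}B$ has orthonormal rows. Hence the entries of $V$ are centered and uncorrelated with variance $1/m$,
exactly as in the Gaussian case.

Let $\iota_j$ be the $p\times j$ matrix that includes the first $j$ coordinates, and let $V_j=V\iota_j$. Since $T$ is
triangular, $mT^{-T}\iota_j\iota_j^TT^{-1}=\iota_j(V_j^TV_j)^{-1}\iota_j^T$. With $E_{p+1}=0$, it follows that
\begin{equation}\label{eq:nested}
F(b)=\sum_{j=1}^pc_j\,\iota_j(V_j^TV_j)^{-1}\iota_j^T,\qquad c_j=\frac{E_j-E_{j+1}}m .
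\end{equation}
By \eqref{eq:weights} and \eqref{eq:ysize}, $\sum_j|c_j|\le C$. Define
\[
\cK=\bigoplus_{j=1}^p\begin{pmatrix}0&V_j^T\\V_j&-I_m\end{pmatrix},\quad
\Gamma=\big(\sqrt{c_1}\,(\iota_1,0),\dots,\sqrt{c_p}\,(\iota_p,0)\big),\quad
\cM=\begin{pmatrix}bI&-\Gamma\\ \Gamma^T&\cK\end{pmatrix}.
\]
Then $\|\Gamma\|\le C$. The eigenvalues of $\cK$ are $-1$ and $(-1\pm\sqrt{1+4\varsigma^2})/2$, where $\varsigma$ runs over the
singular values of the $V_j$. So $\sigma_{\min}(\cK)$ is bounded away from zero exactly when $\sigma_{\min}(V)$ is. By
\eqref{eq:nested}, the Schur complement of $\cK$ in $\cM$ is $bI+F(b)$.

For Gaussian samples $\sigma_{\min}(V)\ge(1-\sqrt\gamma)/2$ with probability tending to one. Together with \eqref{eq:goal} and
the block inversion formula, this bounds $\sigma_{\min}(\cK)$ and $\sigma_{\min}(\cM)$ below by a constant in the Gaussian
case.

The matrix $\cK$ and the dilation of $\cM$ are affine in the independent entries of the $\xi_i$, and have dimension
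$O(m^2)$. In the notation of Lemma~\ref{lem:bvh}, they have $R_0\le\log^{-3}m$ and $\sigma\le1$. They also have
$\sigma_*\le Cm^{-1/2}$. Indeed, a bilinear form of the centered matrix in two unit vectors equals $\operatorname{tr}(V^TZ)$,
where $Z$ is a sum of outer products of blocks of those vectors, and $\|Z\|_F\le C$ by Cauchy--Schwarz.

Lemma~\ref{lem:bvh} with $t=3\log m$ now shows that the spectra differ from the Gaussian ones by $O(\log^{-1/3}m)$, with
probability tending to one. So $\sigma_{\min}(V)\ge c$, and for each fixed $b\in\mathcal B$ we have
$\|(bI+F(b))^{-1}\|\le\|\cM^{-1}\|\le C$. When $\sigma_{\min}(V)\ge c$, the map $b\mapsto F(b)$ is $C$-Lipschitz on
$\mathcal B$, because $E(b)/m$ is. A union bound over a net of constant size proves \eqref{eq:goal}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We put a prior on the instance and fix the random seed of the method. We reveal $g$ for free, so that a gradient evaluation
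is a product with $\Sigma$. We count $\hat\theta$ as one more query. Then $\hat\theta$ lies in the span of $t=N+1$ adaptive
queries $v_1,\dots,v_t$. Replacing a redundant query by a new direction only enlarges this span, so we may assume that the
queries are linearly independent.

\begin{proof}[Proof of (a)]
Let $G$ be a $p\times(p-1)$ standard Gaussian matrix, let $\Sigma=GG^T+\eta I$, and let $g$ be a fixed unit vector. Realize the
samples as $x_i=Gz_i+\sqrt\eta\,z_i'$ with independent standard Gaussian vectors $z_i,z_i'$. Let $u$ be a unit null vector of
$G^T$. Then $\|\theta_*\|_\Sigma^2\ge(u^Tg)^2/\eta$.

Success implies that $\hat\theta\neq0$ and $(g^T\hat\theta)^2\ge(1-\eps^2)\|\hat\theta\|_\Sigma^2\|\theta_*\|_\Sigma^2$.
Orthonormalize the queries in order, and let $V$ be the matrix with these columns. Since
$\|G^T\hat\theta\|\le\|\hat\theta\|_\Sigma$, success implies
\begin{equation}\label{eq:nullvec}
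\sigma_{\min}(G^TV)^2\le\frac{\eta}{(1-\eps^2)(u^Tg)^2}.
\end{equation}

The query $v_j$ is a function of the vectors $z_i,z_i',Gz_i$ and of $G^Tv_l,GG^Tv_l$ for $l<j$. Let $\mathcal R_j$ be the span
of the $z_i$ and of the $G^Tv_l$ with $l<j$. Given this information, the compression of $G$ to
$\{v_1,\dots,v_{j-1}\}^\perp$ on the left and $\mathcal R_j^\perp$ on the right is still standard Gaussian. This is the usual
conditioning argument, one query at a time; see \cite{BM11}.

We have $\dim\mathcal R_j\le m+N\le p-2$. So the distance $d_j$ from $G^Tv_j$ to $\mathcal R_j$ is conditionally a $\chi$
variable with at least one degree of freedom, and $\Prob(d_j\le x)\le x$. The product of the singular values of $G^TV$ is at
least $\prod_jd_j$. Hence
\[
\sigma_{\min}(G^TV)\ge\|G\|^{1-t}\prod_{j\le t}d_j .
\]
These bounds do not involve $\eta$, and $u^Tg\ne0$ almost surely. So the probability of \eqref{eq:nullvec} tends to zero as
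$\eta\to0$.
\end{proof}

For (b) and (c) we use the following lemma. It says that under an inverse Wishart law, a query removes one dimension and
supplies one more sample.

\begin{lemma}\label{lem:query}
Let $\Sigma^{-1}=K\sim\mathcal W_p(\nu,\Psi^{-1})$ with $\nu\ge p$, and fix $g\ne0$. For $t\le p-3$ adaptive queries, let
$\cE_t$ be the minimum of $\|\theta-\theta_*\|_\Sigma^2$ over their span. Then
\[
\E\Big[\frac1{\cE_t}\Big]\le\frac{1}{(\nu+t-2)\,g^T\Psi^{-1}g}\ \prod_{j=0}^{t-1}\frac{\nu+j-1}{p-j-3}.
\]
\end{lemma}

\begin{proof}
We use induction on $t$. For $t=0$, the variable $\cE_0=g^TKg$ is $g^T\Psi^{-1}g$ times a $\chi^2_\nu$ variable, and equality
holds.

Let $t\ge1$. After a linear change of variables, we may assume that $\Psi=I$ and that $v_1$ is the first coordinate vector.
Partition after the first coordinate and put $\xi=K_{22}^{-1}K_{21}$. The answer to the query is $\Sigma_{11}(1,-\xi)$, where
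$1/\Sigma_{11}=K_{11}-K_{12}K_{22}^{-1}K_{21}$. By Lemma~\ref{lem:wishart}(ii) and (iii), given this answer,
\[
K_{22}\sim\mathcal W_{p-1}\big(\nu+1,\,(I+\xi\xi^T)^{-1}\big).
\]
Minimizing $f$ over the first coordinate leaves a quadratic with Hessian $K_{22}^{-1}$ and linear term $g'=g_2+g_1\xi$. The
remaining queries are equivalent to queries for this smaller problem, and they attain the same minimum $\cE_t$. By the
Sherman--Morrison formula,
\[
g'^T(I+\xi\xi^T)^{-1}g'=\|g\|^2-(g^T\omega)^2,\qquad\omega=\frac{(1,-\xi)}{\sqrt{1+\|\xi\|^2}}.
\]
Up to sign, $\omega$ has density proportional to $|\omega_1|^{\nu+1-p}$ on the sphere, which increases with $|\omega_1|$. By
the Hardy--Littlewood rearrangement inequality, the expectation of $\|g\|^2/(\|g\|^2-(g^T\omega)^2)$ is largest when $g$ is
parallel to $v_1$. In that case it equals
\[
1+\E\|\xi\|^{-2}=1+\frac{\nu-p+2}{p-3}=\frac{\nu-1}{p-3}.
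\]
The induction hypothesis with parameters $(p-1,\nu+1,t-1)$ completes the proof.
\end{proof}

Since $\E\,\cE_0=\nu\,g^T\Psi^{-1}g$, the Markov and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:markov}
\Prob(\cE_t\le\eps^2\cE_0)\le\eps\sqrt{\E[\cE_0]\,\E[1/\cE_t]}\le2\eps\Big(\frac{\nu+t-2}{p-t-2}\Big)^{t/2}.
\end{equation}

\begin{proof}[Proof of (b)]
Fix $g$ and take the prior $K\sim\mathcal W_p(p,I)$. Given the samples, $K\sim\mathcal W_p(m+p,(I+S)^{-1})$. Apply
\eqref{eq:markov} with $\nu=m+p$.
\end{proof}

\begin{proof}[Proof of (c)]
Take $\Sigma=I$, and let $g=x_{m+1}$ be one more independent standard Gaussian vector. Put
$K=\sum_{i\le m+1}x_ix_i^T\sim\mathcal W_p(m+1,I)$. By invariance with $B=K^{-1/2}$, the method has the same relative error as
on the problem with Hessian $K^{-1}$, linear term $K^{-1/2}g$ and samples $K^{-1/2}x_i$. The family
$(K^{-1/2}x_i)_{i\le m+1}$ is the orthogonal factor in the polar decomposition of a Gaussian matrix, so it is independent of
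$K$. Condition on it, and apply \eqref{eq:markov} with $\nu=m+1$.
\end{proof}

\subsection{Proofs of Corollary~\ref{cor:threshold} and Proposition~\ref{prop:static}}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
The lower bound in \eqref{eq:threshold} and the case $\gamma>1$ follow from Theorem~\ref{thm:lower}(a). The case $\gamma<1$
follows from Theorems~\ref{thm:lower}(b) and \ref{thm:ratio}.

For the upper bound in \eqref{eq:threshold}, discard samples so that $m\le2p$. Let $k_0=\lceil C\log^{18}(2p)\rceil$ and
$k=(p-m+k_0)_+$. If $k\ge p$, then $p+1$ gradients determine $f$, and the bound holds.

Otherwise, use $k+1$ gradients to find $g$ and the first $k$ columns of $\Sigma$. Partition after coordinate $k$. We can now
minimize exactly over the first block. This leaves a quadratic in $p-k$ variables with Hessian
$\Sigma'=\Sigma_{22}-\Sigma_{21}\Sigma_{11}^{-1}\Sigma_{12}$, whose initial error is no larger than before. Each of its
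gradients costs one gradient of $f$. The vectors $x_{i,2}-\Sigma_{21}\Sigma_{11}^{-1}x_{i,1}$ can be computed, and they are
independent with law $N(0,\Sigma')$. Since $m-(p-k)\ge k_0$, Theorem~\ref{thm:small} applies with $a=1/\log m$. It gives
accuracy $\eps$ after $C\log^2m\,(\log(1/\eps)+\log\log m)$ further gradients.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:static}]
The condition number in question is that of $T^{-T}DT^{-1}$, where $D=\hL^TQ(S)\hL$ is a function of $\hL=LT$. The group of
lower triangular matrices with positive diagonal is solvable, hence amenable. So for its right Haar measure $\mu$ there are
compact sets $\mathcal F_k$ with $\mu(\mathcal F_kT\,\triangle\,\mathcal F_k)/\mu(\mathcal F_k)\to0$ for every $T$. Average the
probability over $L\in\mathcal F_k$, change variables from $L$ to $\hL$, and let $k\to\infty$. This bounds the infimum in the
statement by
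\[
\sup_{D\succ0}\ \Prob\big(\cond(T^{-T}DT^{-1})\le\kappa\big),
\]
where $D$ is now deterministic.

Write $D^{-1}=BB^T$ with $B$ lower triangular, so that the condition number is $\|TB\|^2\|(TB)^{-1}\|^2$. Let $T_1$ be the
leading block of $T$ of size $p-1$, and let $(z^T,T_{pp})$ be the last row of $T$. We have $\|TB\|\ge T_{pp}B_{pp}$. The last
row of $(TB)^{-1}$ is
\[
(T_{pp}B_{pp})^{-1}\big(-(z+T_{pp}h)^TT_1^{-1},\,1\big)
\]
for a deterministic vector $h$. So the condition number is at least $1+\|T_1^{-T}(z+T_{pp}h)\|^2$. By Anderson's inequality,
this stochastically dominates $1+\|T_1^{-T}z\|^2$. By Lemma~\ref{lem:wishart}(ii), applied to the last coordinate of $TT^T$,
the reciprocal of the latter has mean $(m-p+2)/(m+1)$. Markov's inequality concludes the proof.
\end{proof}

\section{Useful lemmas}

The \emph{dilation} of a square matrix $Y$ is $\big(\begin{smallmatrix}0&Y\\Y^*&0\end{smallmatrix}\big)$. Its eigenvalues are
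plus and minus the singular values of $Y$. For a $d\times d$ Hermitian random matrix $X$ with $\bar X=X-\E X$, put
\[
\sigma^2=\|\E\bar X^2\|,\qquad
\sigma_*^2=\sup_{\|u\|=\|u'\|=1}\E|\langle u,\bar Xu'\rangle|^2,\qquad
v^2=\|\mathrm{Cov}(X)\|,
\]
where $\mathrm{Cov}(X)$ is the covariance matrix of the $d^2$ entries. One always has $\sigma_*\le v$.

\begin{lemma}[{\cite[Theorem 2.1]{BBvH23}}]\label{lem:bbvh}
Let $X=A_0+\sum_ig_iA_i$, with Hermitian $A_i$ and independent real standard Gaussians $g_i$. Let
$X_\free=A_0\otimes1+\sum_iA_i\otimes s_i$, with $(s_i)$ a free semicircular family. For $t\ge0$, with probability at least
$1-e^{-t^2}$,
\[
\spec(X)\subseteq\spec(X_\free)+C\big((v\sigma)^{1/2}(\log d)^{3/4}+\sigma_*t\big)[-1,1].
\]
\end{lemma}

\begin{lemma}[Spectrum universality, \cite{BvH24}]\label{lem:bvh}
Let $X=Z_0+\sum_iZ_i$ be a sum of Hermitian matrices, where $Z_0$ is deterministic and the other $Z_i$ are independent and
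centered with $\|Z_i\|\le R_0$. Let $G$ be a Gaussian Hermitian matrix with the same mean and covariance. For $t\ge0$, with
probability at least $1-de^{-t}$, the Hausdorff distance between $\spec(X)$ and $\spec(G)$ is at most
\[
C\big(\sigma_*t^{1/2}+R_0^{1/3}\sigma^{2/3}t^{2/3}+R_0t\big).
\]
\end{lemma}

\begin{lemma}[Wishart matrices; see \cite{Mui82}]\label{lem:wishart}
Let $\mathcal W_p(\nu,\Psi)$ denote the Wishart law with $\nu\ge p$ degrees of freedom and mean $\nu\Psi$.
\begin{enumerate}
\item[(i)] The Cholesky factor $T$ of a $\mathcal W_p(\nu,I)$ matrix has independent entries, with $T_{ij}\sim N(0,1)$ for
$i>j$ and $T_{jj}^2\sim\chi^2_{\nu-j+1}$.
\item[(ii)] Partition $K\sim\mathcal W_p(\nu,I)$ after the first coordinate, and put $\xi=K_{22}^{-1}K_{21}$. Then
$K_{11}-K_{12}K_{22}^{-1}K_{21}$ is independent of $(\xi,K_{22})$. Also $K_{22}\sim\mathcal W_{p-1}(\nu,I)$, and
$\xi\sim N(0,K_{22}^{-1})$ given $K_{22}$. The density of $\xi$ is proportional to $(1+\|\xi\|^2)^{-(\nu+1)/2}$, and
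$\|\xi\|^2$ has the law of a ratio $\chi^2_{p-1}/\chi^2_{\nu-p+2}$ of independent variables.
\item[(iii)] If $K\sim\mathcal W_p(\nu,\Psi^{-1})$ and $x\sim N(0,K^{-1})$ given $K$, then
$K\sim\mathcal W_p(\nu+1,(\Psi+xx^T)^{-1})$ given $x$.
\end{enumerate}
\end{lemma}

\end{document}
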